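# Subsample size, margin, and the limits of voting combinations of classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a vote among many learning machines, each trained on a small subsample, can replace one machine trained on all the data. We prove that in the worst case the vote is worth about one of its members. On data with margin $\gamma$, one support vector machine trained on $r$ points has expected error at most $1/(\gamma^2r)$. For $T$ polynomial in $1/\gamma$, no combination with fixed coefficients of $T$ kernel machines, trained on $r$ points each, improves this rate by more than a polylogarithmic factor in $T$. The subsamples may overlap in any way, and the training set may be arbitrarily large. For completely arbitrary machines the gain is at most $T^{o(1)}$. For noisy labels and disjoint subsamples, the same is true of the rate $1/(\gamma\sqrt r)$.

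**Keywords:** Bagging, Combinations of Machines, Margin, Divide and Conquer, Lower Bounds

## 1. Introduction

Training many classifiers on subsamples and letting them vote is a standard way to stabilize a learning method and to run it in parallel (Breiman, 1996, 1999). Both benefits grow as the subsamples shrink, so it matters how small they can be made.

Evgeniou, Pontil and Elisseeff (2004) studied this scheme for support vector machines (SVMs). They showed that averaging over subsamples of $r$ out of $\ell$ points multiplies the stability bound by $r/\ell$. In their experiments, votes on very small subsamples usually came close to an SVM trained on all the data. On one dataset, however, the error rose sharply unless the coefficients of the vote were learned. They left open when ensembles improve on single machines. Their experiments also raise a sharper question. Is such a failure caused by a poor choice of the individual machines, or by voting itself?

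Later work does not decide this. For least squares, averaging machines trained on disjoint subsamples attains the full sample rate with polynomially many machines (Zhang et al., 2015; Lin et al., 2017). For SVMs a similar result holds after a bias correction, under distributional assumptions (Lian and Fan, 2018). The distribution-free optimality theorems for bagging use subsamples of size proportional to $\ell$ (Larsen, 2023; Montasser, 2026; Hanneke and Shaeiri, 2026). On the negative side, averaging can fail for perceptrons (McDonald et al., 2010) and for regularized empirical minimizers (Shamir et al., 2014). These examples concern particular machines and leave room for better ones.

The closest result we know is that of Dagan and Feldman (2020). They proved that learning a large margin classifier without interaction takes exponentially many parties, when each party holds one example and sends a short or private message. The members of an ensemble are much less restricted. They hold many examples, share examples with each other, and output real numbers.

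We determine the best worst-case error of such ensembles, up to the factors in the last column below. Here $r\ge\gamma^{-2}$. Each result requires $\gamma$ to be small in terms of the number $T$ of machines, a condition met as $\gamma\to0$ whenever $T$ is polynomial in $1/\gamma$.

| Data | Machines | Subsamples | Rate of one machine | Largest gain from voting |
|---|---|---|---|---|
| separable | symmetric, e.g. kernel machines | any | $1/(\gamma^2r)$ | $O(\log^{12}T)$ |
| separable | arbitrary | any | $1/(\gamma^2r)$ | $\exp O(\log^{2/3}T)$ |
| noisy | arbitrary | disjoint | $1/(\gamma\sqrt r)$ | $\exp O(\log^{1/2}T)$ |

Thus no choice of kernels, regularization or bias correction allows a polynomial reduction of the subsample size.

The difficulty in proving this is that the test point is distributed like the training points, and its label is heavily overdetermined by them. We build a distribution that has two descriptions. In the first, used for the training points, the label is free and each attribute depends on one hidden sign. In the second, used for the test point, each attribute still depends on one sign, but the label is the product of all the signs. A small subsample gives access to few signs, so the vote is a polynomial of low degree in them. Such polynomials cannot predict a product (Aspnes et al., 1994).

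Section 2 sets up the problem. Section 3 gives the construction and the bound for kernel machines. Section 4 removes all assumptions on the machines, and Section 5 treats noisy labels. Section 6 discusses ensembles that escape the bounds.

## 2. Background and Notations

We use the following notation.

- The input set $\mathcal X$ is the unit ball of $\mathbb R^n$, where $n\ge\gamma^{-2}$. The training set $D_\ell$ consists of $\ell$ independent examples from a distribution $P$ on $\mathcal X\times\{-1,1\}$.
- The error of a real function $F$ is $\mathrm{err}(F)=P(\operatorname{sign}F(\mathbf x)\ne y)$, with $\operatorname{sign}0=1$.
- $\mathcal S_\gamma$ is the set of distributions for which some unit vector $\mathbf w$ satisfies $y\langle\mathbf w,\mathbf x\rangle\ge\gamma$ almost surely.
- $[N]=\{1,\dots,N\}$, and $C$ is a sufficiently large universal constant.
- For an ensemble of $T$ machines, $\Lambda=\lceil\log_2(2T)\rceil$.

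### 2.1. VOTING COMBINATIONS

A *machine* is any procedure, possibly randomized, that maps a list of examples to a real function on $\mathcal X$. An *$(r,T)$-combination* is a function

$$F(\mathbf x)=\sum_{t=1}^Tc_tf_t(\mathbf x),\tag{1}$$

where $c_t\in\mathbb R$ and $f_t$ is the output of machine $t$ on the examples indexed by a list $S_t$ of at most $r$ elements of $[\ell]$. The lists, the coefficients and the choice of machines form the *design*. The design may be random, but it is independent of the data.

The lists may overlap and contain repetitions, and the outputs need not be bounded. The definition covers bagging, weighted majority votes, and products of predicted odds. It also covers weights that each machine computes from its own subsample and from $\mathbf x$.

**Definition (Symmetry).** A machine is *symmetric* if the distribution of its output at $\mathbf x$ does not change when the same permutation of the coordinates is applied to $\mathbf x$ and to all its training inputs. A combination is symmetric if, given the design, its machines are symmetric and use independent internal randomness.

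Kernel machines with linear, polynomial or radial kernels are symmetric, for any loss and any regularization parameter. So are decision trees that treat the features alike and break ties at random. So are fully connected networks trained by gradient descent from independent, identically distributed input weights.

### 2.2. POLYNOMIALS ON THE CUBE

For $s\in\{-1,1\}^K$ let $\chi(s)$ be the product of the entries of $s$. A sum of functions that depend on at most $D$ entries each is a polynomial of degree at most $D$. We need two known facts about such polynomials. The first is due to Aspnes et al. (1994), and we recall its short proof.

**LEMMA 2.1.** *Let $G:\{-1,1\}^K\to\mathbb R$ have degree at most $D$, with $1\le D<K$. Then $\operatorname{sign}G\ne\chi$ on at least $\sum_{i\le(K-D-1)/2}\binom Ki$ points. This number is at least $1$, and it is at least $2^K/4$ if $K=16D^2$.*

**Proof:** After adding a small positive constant, $G$ has the same signs and never vanishes. If there were fewer points of disagreement, some nonzero multilinear polynomial $H$ of degree at most $(K-D-1)/2$ would vanish on all of them. Then $\chi GH^2$ would be nonnegative and not identically zero. But its sum over the cube is zero, because $GH^2$ has degree less than $K$.

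When $K=16D^2$, the binomial sum omits at most $D$ of the terms with $i\le K/2$. Each of them is at most $2^K/\sqrt K$, so the sum is at least $2^K(1/2-1/4)$. □

The second fact is a consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.24).

**LEMMA 2.2.** *If $G$ is a polynomial of degree at most $m$ in independent uniform bits, then each of the events $G\ge\mathbb EG$ and $G\le\mathbb EG$ has probability at least $e^{-2m}/4$.*

## 3. Error of Voting Combinations of Kernel Machines

The benchmark is the classical leave-one-out bound for one SVM (Vapnik, 1998; Evgeniou et al., 2004, Theorem 3.2).

**THEOREM 3.1.** *For every $P\in\mathcal S_\gamma$, the hard margin linear SVM without bias, trained on $r$ points, has expected error at most $1/(\gamma^2(r+1))$.*

Our first result is that voting gains at most a polylogarithmic factor over this bound.

**THEOREM 3.2.** *Let $F$ be a symmetric $(r,T)$-combination on a training set of any size, and suppose $\gamma^2\le1/(C\Lambda^{13})$. There is a distribution $P\in\mathcal S_\gamma$ such that*

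$$\mathbb E\,\mathrm{err}(F)\ \ge\ \frac1C\min\left\{1,\ \frac1{\gamma^2\,r\,\Lambda^{12}}\right\}.$$

We first describe the distributions and establish three of their properties.

### 3.1. THE DISTRIBUTIONS

The construction borrows three devices: the masking of a chain by telescoping noise (Kilian, 1988), patterns with small pairwise overlaps (Nisan and Wigderson, 1994), and the encoding of a variable by an address and a key (as in Sherstov, 2011).

Fix positive integers $K,d,L$ and put

$$q=8L,\qquad\Gamma=41K^2dL^3,\qquad N=\lfloor1/(\gamma^2\Gamma)\rfloor.$$

We assume $\gamma^2\Gamma\le1$, so that $N\ge1/(2\gamma^2\Gamma)$. Fix also $0<p\le1/N$.

We use one coordinate named $*$, together with the coordinates

$$(\beta,j,\alpha,c)\in[N]\times\{0,\dots,K\}\times[d]\times\mathbb Z_q.$$

Their total number is at most $N\Gamma\le n$. We call $\beta$ a *block*, $j$ a *layer*, $\alpha$ an *address*, and $(\beta,j,\alpha)$ a *slot*.

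There are two kinds of hidden parameters. Each block has *signs* $s^\beta=(s_0,\dots,s_{K-1})\in\{-1,1\}^K$, and each slot has a *key* $\kappa_{\beta,j,\alpha}\in\mathbb Z_q$. Given addresses $\boldsymbol\alpha\in[d]^{K+1}$ and values $v\in\mathbb Z^{K+1}$, define the unit vector

$$\Phi(\beta,\boldsymbol\alpha,v)=\frac1{\sqrt{K+1}}\sum_{j=0}^K\mathbf e_{\beta,\,j,\,\alpha_j,\,v_j+\kappa_{\beta,j,\alpha_j}},$$

where the last index is taken modulo $q$.

An example from $P_{s,\kappa}$ equals $(\mathbf e_*,1)$ with probability $1-Np$. Otherwise we draw, independently and uniformly,

$$\beta\in[N],\qquad\boldsymbol\alpha\in[d]^{K+1},\qquad y\in\{-1,1\},\qquad g_1,\dots,g_K\in\{-L,\dots,L\}.$$

Using the signs of block $\beta$ and writing $g_0=y$, we set

$$v_j=g_j-s_jg_{j+1}\quad(0\le j<K),\qquad v_K=g_K,\tag{2}$$

and return $(\Phi(\beta,\boldsymbol\alpha,v),y)$. Each block thus has probability $p$.

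**LEMMA 3.1.** *Every $P_{s,\kappa}$ belongs to $\mathcal S_\gamma$. In fact $y=\langle\mathbf W,\mathbf x\rangle$ almost surely for some $\mathbf W$ with $\|\mathbf W\|\le1/\gamma$.*

**Proof:** In each block let $w_0=1$ and $w_{j+1}=s_jw_j$. By (2), the sum $\sum_jw_jv_j$ telescopes to $g_0=y$. Also $|v_j|\le2L$, and the integers in $[-2L,2L]$ are distinct modulo $q$.

For $|a|\le2L$, let $\mathbf W$ have entry $\sqrt{K+1}\,w_ja$ at coordinate $(\beta,j,\alpha,a+\kappa_{\beta,j,\alpha})$. Let it have entry $1$ at $*$ and zero elsewhere. Then $\langle\mathbf W,\mathbf x\rangle=y$. Since $\sum_{|a|\le2L}a^2\le10L^3$,

$$\|\mathbf W\|^2\le1+10N(K+1)^2dL^3\le N\Gamma\le\gamma^{-2}.\qquad\square$$

We now give the second description. Draw $\boldsymbol\alpha$ uniformly, draw $h_1,\dots,h_K$ independently and uniformly from $\{-L+1,\dots,L-1\}$, and put $h_0=0$. The *probe* of block $\beta$ is the point $\Phi(\beta,\boldsymbol\alpha,u)$, where

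$$u_j=h_j-s_jh_{j+1}\quad(0\le j<K),\qquad u_K=h_K+1.\tag{3}$$

From now on all signs are independent and uniform. The keys are zero in this section, and independent and uniform in Section 4. Let $\pi_\beta$ be the probability that the sign of $F$ at the probe differs from $\chi(s^\beta)$. This probability is over the hidden parameters, the training set, the combination and the probe.

**LEMMA 3.2.** *For some value of the hidden parameters,*

$$\mathbb E\,\mathrm{err}(F)\ge\frac p2\left(\frac{2L-1}{2L+1}\right)^K\sum_{\beta=1}^N\pi_\beta.\tag{4}$$

**Proof:** Fix the parameters and a block, and write $\chi=\chi(s^\beta)=w_K$. Put $g_j=h_j+\chi w_j$ for $0\le j\le K$. Then $g_0=\chi$ and $|g_j|\le L$. Since $s_jw_{j+1}=w_j$ and $\chi w_K=1$, substituting this $g$ in (2) gives exactly (3). So the probe is an example of block $\beta$, and its label is $\chi$.

The $(2L-1)^K$ choices of $h$ give distinct values of $(y,g)$. Within the block, each of these values has probability $\frac12(2L+1)^{-K}$. Count only the errors on these examples, sum over the blocks, and average over the hidden parameters. This proves (4) on average, hence for some value of the parameters. □

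Fix $\beta$ and positive integers $k,D$. For a subsample $S_t$, consider the probe together with the examples of $S_t$ that lie in block $\beta$, counting a repeated index once. Let $J_t$ be the set of layers in which two of these points have the same address. We call $S_t$ *good* if it has at most $k$ examples in block $\beta$ and $|J_t|\le D$.

**LEMMA 3.3.** *The probability that a given subsample is not good is at most*

$$\left(\frac{erp}{k+1}\right)^{k+1}+\left(\frac{e(K+1)k^2}{d(D+1)}\right)^{D+1}.\tag{5}$$

**Proof:** More than $k$ examples fall in the block with probability at most $\binom r{k+1}p^{k+1}$. Given any set of at most $k$ such examples, the layers belong to $J_t$ independently, each with probability at most $\binom{k+1}2/d\le k^2/d$. Hence $|J_t|>D$ with probability at most $\binom{K+1}{D+1}(k^2/d)^{D+1}$. Now use $\binom ab\le(ea/b)^b$. □

We shall condition on the *background* of block $\beta$. It consists of:

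- the design;
- the type ($*$ or block), addresses, label and vector $g$ of every training example;
- the addresses and vector $h$ of the probe;
- the signs and keys of all other blocks.

The background is independent of the signs and keys of block $\beta$. It determines the training labels, the sets $J_t$, and which subsamples are good. By (2) and (3) it has the following property.

**(L)** *Given the background, the value in layer $j<K$ of each training example of block $\beta$, and of the probe, depends on $s^\beta$ only through $s_j$. The values in layer $K$ do not depend on $s^\beta$.*

### 3.2. THE LOWER BOUND

**Proof of Theorem 3.2:** Set all keys to zero and choose

$$k=D=\Lambda,\qquad K=L=16\Lambda^2,\qquad d=100\Lambda^3,\qquad p=\min\left\{\frac1N,\frac\Lambda{6r}\right\}.$$

Then $\Gamma$ is a constant multiple of $\Lambda^{13}$, so the hypothesis gives $\gamma^2\Gamma\le1$. Both bases in (5) are at most $1/2$. All $T$ subsamples are therefore good with probability at least $1-T2^{-\Lambda}\ge1/2$. Fix a block $\beta$ and a background for which this happens.

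Let $s$ and $s'$ be two choices of the signs of block $\beta$ that agree at every index in $J_t$. We compare what machine $t$ receives in the two cases, namely its subsample and the probe. The labels and the points outside block $\beta$ are the same. By (L), so are the layers in $J_t$. In every other layer of block $\beta$, each slot is used by at most one of the points. Passing from $s$ to $s'$ can only move the one nonzero entry of such a slot to another coordinate of that slot.

The two inputs therefore differ by a permutation of the coordinates. By symmetry, the distribution of the output of machine $t$ at the probe depends only on the signs indexed by $J_t$.

Let $Q_t(s,\cdot)$ be the quantile function of this distribution, and let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$. The machines use independent randomness, so for every $s$ the value of $F$ at the probe is distributed as

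$$G_U(s)=\sum_{t=1}^Tc_tQ_t(s,U_t).$$

For each fixed $U$, every term depends on at most $D$ signs, so $G_U$ has degree at most $D$. By Lemma 2.1 its sign differs from $\chi(s)$ for at least a quarter of all $s$. Hence $\pi_\beta\ge1/8$.

Since $((2K-1)/(2K+1))^K\ge1/3$, Lemma 3.2 gives a distribution with

$$\mathbb E\,\mathrm{err}(F)\ge\frac{Np}{48}\ge\frac1{48}\min\left\{1,\frac\Lambda{12\gamma^2\Gamma r}\right\}.$$

It lies in $\mathcal S_\gamma$ by Lemma 3.1. □

The proof places no restriction on the size or precision of the outputs and coefficients. If the outputs are thresholded and the dimension is infinite, symmetry can be dropped at no cost. The argument uses Ramsey's theorem in the manner of Naor and Stockmeyer (1995).

**COROLLARY 3.1.** *Let $\mathcal X$ be the unit ball of an infinite-dimensional Hilbert space. Theorem 3.2 holds for combinations of any $T$ fixed deterministic machines whose outputs lie in a finite set. The subsamples and coefficients may still be random.*

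**Proof:** Fix an orthonormal sequence and let $M=(r+1)(K+1)$. Consider configurations made of at most $r$ labeled points and one test point, each a basis vector or a normalized sum of $K+1$ basis vectors. Color each $M$-element set of coordinates by the table of outputs of all the machines on all configurations supported in it, reading the set in increasing order. There are finitely many colors, so some infinite set $H$ has all its $M$-element subsets of one color.

Take two configurations in $H$ that are related by an increasing bijection of their supports. Extending both supports to $M$ elements by adding larger elements of $H$ shows that they give the same outputs.

Place the coordinates of Section 3.1 in $H$, with $*$ first and the others in lexicographic order. The preceding proof only moves the sole used coordinate of a slot within that slot. This preserves the order of the used coordinates, so the proof applies. □

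## 4. Combinations of Arbitrary Machines

In finite dimension, machines can coordinate by using the names of the coordinates or a shared random projection. The next theorem allows this and makes no assumption on the machines.

**THEOREM 4.1.** *Let $F$ be any $(r,T)$-combination on a training set of any size, with arbitrary shared randomness. If $\gamma^2\le e^{-C\Lambda^{2/3}}$, there is a distribution $P\in\mathcal S_\gamma$ such that*

$$\mathbb E\,\mathrm{err}(F)\ \ge\ e^{-C\Lambda^{2/3}}\min\left\{1,\frac1{\gamma^2r}\right\}.$$

**Proof:** Draw the keys independently and uniformly, and choose

$$k=D=\lceil\Lambda^{1/3}\rceil,\qquad K=k+1,\qquad L=1,$$

$$d=(K+1)k^22^{k^2+1},\qquad p=\min\left\{\frac1N,\frac{2^{-k^2-1}}r\right\}.$$

Now $\Gamma=e^{O(k^2)}$, so again $\gamma^2\Gamma\le1$. Both bases in (5) are at most $2^{-k^2}$, and $k^2(k+1)\ge\Lambda+1$. Hence all subsamples are good with probability at least $1/2$. Fix a block $\beta$, such a background, and all the randomness of the machines.

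The value of the vote at the probe is then a function $F(s,\kappa)$ of the signs and keys of block $\beta$. Put $G(s)=\mathbb E_\kappa F(s,\kappa)$.

Consider the input of machine $t$. In a layer outside $J_t$, its points in block $\beta$ use distinct slots and hence distinct keys. Their encoded values are therefore independent and uniform on $\mathbb Z_q$, whatever $s$ is. Different layers use different keys. Together with (L), this shows that the distribution of the input depends only on the signs indexed by $J_t$. Thus $G$ has degree at most $D<K$. By Lemma 2.1 there is an $s^*$ with $\operatorname{sign}G(s^*)\ne\chi(s^*)$.

Since $q=8$, each key consists of three uniform bits. The input of each machine involves at most $(k+1)(K+1)$ keys of block $\beta$. So $F(s^*,\cdot)$ is a polynomial of degree at most $3(k+1)(K+1)$ in these bits, and its mean is $G(s^*)$.

If $\chi(s^*)=1$, then $G(s^*)<0$ and the vote errs whenever $F\le G(s^*)$. If $\chi(s^*)=-1$, then $G(s^*)\ge0$ and it errs whenever $F\ge G(s^*)$. The signs equal $s^*$ with probability $2^{-K}$, so Lemma 2.2 gives

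$$\pi_\beta\ge\frac12\cdot2^{-K}\cdot\frac14e^{-6(k+1)(K+1)}=e^{-O(k^2)}.$$

By Lemma 3.2, some $P_{s,\kappa}$ has

$$\mathbb E\,\mathrm{err}(F)\ge\frac{Np}2\,3^{-K}e^{-O(k^2)}\ge e^{-O(k^2)}\min\left\{1,\frac1{\gamma^2r}\right\}.$$

Finally, $k^2\le4\Lambda^{2/3}$. □

A combination may put all its weight on one SVM. Theorems 3.1 and 4.1 therefore determine the exponent of the best possible error.

**COROLLARY 4.1.** *Fix $0<a<b\le1$. Let $\gamma^2=\ell^{-a}$, $r=\lfloor\ell^b\rfloor$ and $T\le\ell^{O(1)}$. As $\ell\to\infty$,*

$$\inf_F\ \sup_{P\in\mathcal S_\gamma}\mathbb E\,\mathrm{err}(F)=\ell^{\,a-b+o(1)},$$

*where the infimum is over all $(r,T)$-combinations.*

One SVM trained on all the data has error at most $\ell^{a-1}$. A vote of polynomial size can match this exponent only if some of its machines see $\ell^{1-o(1)}$ examples.

## 5. Voting Combinations on Noisy Data

When labels are noisy, one expects a vote at least to average out the noise, as it does for least squares. We show that in the worst case this fails too.

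Let $\mathcal N_\gamma$ be the set of distributions for which there is a unit vector $\mathbf w$ such that $|\langle\mathbf w,\mathbf x\rangle|\ge\gamma$ almost surely and $\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$ is a Bayes classifier. Write $\mathrm{err}^*$ for the Bayes error. One machine that minimizes the empirical ramp loss at margin $\gamma$ over the unit ball, using $r$ points, has expected excess error at most $2/(\gamma\sqrt r)$ on this class. This is the standard Rademacher bound (Bartlett and Mendelson, 2002).

We now take the subsamples to be disjoint, as in divide and conquer methods, and allow more general rules than (1). A *monotone combination* predicts $F(\mathbf x)=\Psi_{\mathbf x}(f_1(\mathbf x),\dots,f_T(\mathbf x))$. Here $\Psi_{\mathbf x}:\mathbb R^T\to\{-1,1\}$ is nondecreasing in each argument and is part of the design. The sign of (1) has this form once $c_t$ is absorbed into $f_t$.

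**THEOREM 5.1.** *Let $F$ be a monotone combination of $T$ arbitrary machines, trained on disjoint subsamples of at most $r$ points. If $\gamma^2\le e^{-C\sqrt\Lambda}$, there is a distribution $P\in\mathcal N_\gamma$ such that*

$$\mathbb E\,\mathrm{err}(F)-\mathrm{err}^*\ \ge\ e^{-C\sqrt\Lambda}\min\left\{1,\frac1{\gamma\sqrt r}\right\}.$$

The proof rests on the next lemma. The idea of exchanging an informative half of the input with a decoy that has the same low moments comes from Dagan and Feldman (2020).

**LEMMA 5.1.** *Let $m$ be odd and $M=2m+2$. There are functions $\phi_0,\phi_1:\{-1,1\}^M\to[-1,1]$ and linear forms $\sigma_0,\sigma_1$ with the following properties.*

1. *Each $\sigma_b$ has coefficient vector of norm at most $m$, and $|\sigma_b|\ge1$ and $\phi_b\sigma_b\ge0$ on the cube.*
2. *Every monomial of $\phi_0-\phi_1$ has degree at least $m$.*
3. *There is a point $u^*$ with $\phi_0(u^*)=1$ and $\phi_1(u^*)=-1$.*

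**Proof:** For $z=(z_0,\dots,z_m)\in\{-1,1\}^{m+1}$ let $\sigma(z)=(m-1)z_0+z_1+\dots+z_m$, which is an odd integer. Let $z^*=(-1,1,\dots,1)$. Let $A$ and $B$ be the indicator functions of

$$\{z^*\}\cup\{z_0=1,\ z_1\cdots z_m=1\}\qquad\text{and}\qquad\{z^*\}\cup\{z_0=1,\ z_1\cdots z_m=-1\}.$$

Since $m$ is odd, $\sigma\ge1$ wherever $A=1$. For $u=(z,z')$ put $\sigma_0(u)=\sigma(z)$, $\sigma_1(u)=\sigma(z')$, and

$$\psi_0(u)=A(z)B(z'),\qquad\psi_1(u)=B(z)A(z'),\qquad\phi_b(u)=\psi_b(u)-\psi_b(-u).$$

Property 1 follows. Property 2 holds because $A-B=\frac{1+z_0}2z_1\cdots z_m$ and

$$\psi_0(u)-\psi_1(u)=(A-B)(z)B(z')-B(z)(A-B)(z').$$

Finally $A(z^*)=B(z^*)=B(-z^*)=1$ and $A(-z^*)=0$, so property 3 holds with $u^*=(z^*,-z^*)$. □

**Proof of Theorem 5.1:** Let $m$ be the least odd integer with $m^2\ge\Lambda$, and set

$$M=2m+2,\qquad d=2m\,2^{40m},\qquad N=\left\lfloor\frac1{\gamma^2M^3d}\right\rfloor,\qquad\Delta=\min\left\{1,\sqrt{N/r}\right\}.$$

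The hypothesis gives $N\ge1$.

*The distributions.* The hidden parameters are independent uniform bits $b_\beta\in\{0,1\}$ and keys $\kappa_{\beta,j,\alpha}\in\{-1,1\}$, for $(\beta,j,\alpha)\in[N]\times[M]\times[d]$. To generate an example, draw $(\beta,\boldsymbol\alpha,\xi)$ uniformly from $[N]\times[d]^M\times\{-1,1\}^M$ and let

$$\mathbf x=\frac1{\sqrt M}\sum_{j=1}^M\xi_j\mathbf e_{\beta,j,\alpha_j},\qquad u_j(\mathbf x)=\xi_j\kappa_{\beta,j,\alpha_j},\qquad\mathbb E[y\mid\mathbf x]=\Delta\,\phi_{b_\beta}(u(\mathbf x)).$$

The function $\sigma_{b_\beta}(u(\mathbf x))$ equals $\langle\mathbf W,\mathbf x\rangle$ for a vector with $\|\mathbf W\|^2\le NMdm^2\le\gamma^{-2}$. By property 1, the distribution lies in $\mathcal N_\gamma$.

Fix a test point $\mathbf x$, in block $\beta$ say. With probability $2^{-M}$, its $M$ keys satisfy $u(\mathbf x)=u^*$. Condition on this event, on the parameters of the other blocks, and on all the randomness of the combination. Write $b=b_\beta$, and write $\kappa$ for the keys of block $\beta$, of which one per layer is now fixed. The Bayes label of $\mathbf x$ is $(-1)^b$, and a wrong prediction adds $\Delta$ to the conditional error.

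Let $\varepsilon_t(\kappa)$ be the supremum, over half-lines $I$, of the absolute difference between the probabilities of $f_t(\mathbf x)\in I$ under $b=0$ and under $b=1$. Given $(\kappa,b)$, the outputs are independent because the subsamples are disjoint. Change their distributions from $b=0$ to $b=1$ one at a time. By monotonicity, step $t$ changes the probability of predicting $1$ by at most $\varepsilon_t(\kappa)$. So the prediction is wrong with probability at least

$$\frac12\Big(1-\sum_{t=1}^T\mathbb E_\kappa\varepsilon_t(\kappa)\Big).\tag{6}$$

We will show that $\mathbb E_\kappa\varepsilon_t\le1/(2T)$.

*One fixed event.* We use pairwise correlations, as in lower bounds for statistical queries (Feldman et al., 2017). We may assume that machine $t$ receives exactly $r$ independent examples. Let $Q$ be their distribution when the labels in block $\beta$ are replaced by fair coins. It does not depend on $(\kappa,b)$. The true distribution has density

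$$Z_{\kappa,b}=\prod_{i=1}^r\big(1+\Delta\,y_i\,\phi_b(u(\mathbf x_i))\,\mathbf 1\{\beta_i=\beta\}\big)$$

with respect to $Q$. For an independent copy $\kappa'$ of $\kappa$, the inner product in $L^2(Q)$ is

$$\langle Z_{\kappa,b},Z_{\kappa',b'}\rangle=\Big(1+\frac{\Delta^2}Na_{bb'}\Big)^r,\qquad a_{bb'}=\sum_{R\subseteq[M]}\hat\phi_b(R)\hat\phi_{b'}(R)\prod_{j\in R}\rho_j.$$

Here $\hat\phi_b(R)$ is the coefficient of $\prod_{j\in R}u_j$ in $\phi_b$, and $\rho_j=d^{-1}\sum_\alpha\kappa_{j,\alpha}\kappa'_{j,\alpha}$.

Let $\rho=\max_j|\rho_j|$. Parseval's identity, the Cauchy–Schwarz inequality and property 2 give $|a_{bb'}|\le1$ and $|a_{0b'}-a_{1b'}|\le2\rho^m$. Since $r\Delta^2/N\le1$, the function $a\mapsto(1+\Delta^2a/N)^r$ is bounded by $e$ and is $e$-Lipschitz on $[-1,1]$. With $Y_\kappa=Z_{\kappa,0}-Z_{\kappa,1}$, it follows that

$$\|Z_{\kappa,b}\|^2\le e,\qquad|\langle Y_\kappa,Y_{\kappa'}\rangle|\le4e\rho^m.$$

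Each $d\rho_j$ is $1$ plus a sum of $d-1$ independent signs. Its absolute value is distributed as that of a sum of $d$ independent signs, so $\mathbb E\rho_j^{2m}\le(2m/d)^m=2^{-40m^2}$. Therefore

$$\delta^4:=\mathbb E\langle Y_\kappa,Y_{\kappa'}\rangle^2\le16e^2M\,2^{-40m^2}\le(40T^2)^{-4},$$

where we used $16e^2\cdot40^4<2^{29}$, $M\le2^{2m^2}$ and $T\le2^{m^2}$. For any event $H$ that does not depend on $\kappa$, the Cauchy–Schwarz inequality in $L^2(Q\otimes Q)$ gives

$$\mathbb E_\kappa\langle Y_\kappa,\mathbf 1_H\rangle^2\le\|\mathbb E_\kappa\,Y_\kappa\otimes Y_\kappa\|=\delta^2.\tag{7}$$

*All half-lines.* Let $\nu=50T^2$, and let $\tau_i$ be the $i/\nu$-quantile of $f_t(\mathbf x)$ under $Q$, for $1\le i<\nu$. Let $\mathcal H$ consist of the empty event and the events $\{f_t(\mathbf x)<\tau_i\}$ and $\{f_t(\mathbf x)\le\tau_i\}$. It has fewer than $2\nu$ members.

Every event $\{f_t(\mathbf x)<\tau\}$ or $\{f_t(\mathbf x)\le\tau\}$ is the disjoint union of a member of $\mathcal H$ and an event of $Q$-probability at most $1/\nu$. Since $\|Z_{\kappa,b}\|^2\le e$, the latter event has probability at most $\sqrt{e/\nu}$ under either value of $b$. Upper half-lines follow by taking complements. By (7),

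$$\mathbb E_\kappa\varepsilon_t\le\mathbb E_\kappa\max_{H\in\mathcal H}|\langle Y_\kappa,\mathbf 1_H\rangle|+\sqrt{e/\nu}\le\sqrt{2\nu}\,\delta+\sqrt{e/\nu}\le\frac1{2T}.$$

So (6) is at least $1/4$. The excess error, averaged over the hidden parameters, is therefore at least $\Delta2^{-M}/4$. The theorem follows because $N\ge1/(2\gamma^2M^3d)$ and both $2^M$ and $M^3d$ are $e^{O(\sqrt\Lambda)}$. □

All the distributions in this proof have the same input marginal. The theorem therefore remains true if the machines share unlimited unlabeled data.

## 6. Other Ensembles

### 6.1. ADAPTIVE COMBINATIONS

Evgeniou et al. (2004) also considered combinations whose coefficients are learned from the whole training set. Our results separate these from fixed combinations.

The SVM solution $\sum_i\alpha_iy_i\langle\mathbf x_i,\mathbf x\rangle$ is itself an adaptive combination of $\ell$ symmetric machines with $r=1$. Take $\gamma^2=\ell^{-1/2}$ and let $\ell$ grow. The error of this combination is at most $\ell^{-1/2}$. By Theorem 3.2, every symmetric combination of polynomial size with fixed coefficients has worst-case error bounded away from zero, even with $r=\ell^{0.49}$.

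This agrees with their Thyroid experiment, in which 5% subsamples gave error 22.2% with fixed coefficients and 4.6% with learned ones.

### 6.2. VERY LARGE ENSEMBLES

Some restriction on $T$ is needed in Theorem 4.1. A shared random projection to $O(\gamma^{-2}\log(1/\epsilon))$ dimensions preserves a constant fraction of the margin, apart from expected mass $\epsilon$ (Arriaga and Vempala, 2006). The histogram rule on cells of diameter a small multiple of $\gamma$ is then a vote with $r=1$. It reaches error $O(\epsilon)$ once $T$ exceeds $\epsilon^{-2}$ times the exponentially large number of cells.

Theorem 3.2 still applies to the expected combination of Evgeniou et al., which averages a deterministic kernel machine over all subsamples of size $r$. Here $T\le\ell^r$. For a symmetric machine, its worst-case error is bounded away from zero as long as $(r\log\ell)^{13}$ is at most a small multiple of $\gamma^{-2}$.

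### 6.3. ENSEMBLES VERSUS SINGLE MACHINES

Subsampling improves the stability bound by the factor $r/\ell$. Corollary 4.1 gives the price: for ensembles of polynomial size, the worst-case error grows by the reciprocal factor, up to $\ell^{o(1)}$.

The bounds of Sections 3 and 4 also apply to regression. By Lemma 3.1 the labels are an exact linear function of the input, with norm at most $1/\gamma$, and $\mathbb E(F(\mathbf x)-y)^2\ge\mathrm{err}(F)$. So in divide and conquer least squares, no choice of local estimators removes a bias term of order $1/(\gamma^2r)$, up to the factors in Theorems 3.2 and 4.1.

## 7. Conclusions

We have shown that, in the worst case over distributions with a given margin, the error of a vote with fixed coefficients is governed by the size of one subsample. Polynomially many kernel machines gain at most a polylogarithmic factor, and arbitrary machines at most a subpolynomial one. When small subsamples do succeed, as they often did in the experiments of Evgeniou et al., the reason must be a property of the data other than its margin.

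We have not optimized the exponent 12 in Theorem 3.2. We do not know whether the factor in Theorem 4.1 can be made polylogarithmic, or whether Theorem 5.1 holds for overlapping subsamples. It also remains to determine the best tradeoff between $r$ and $T$ when the coefficients are learned.

## References

R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63, 2006.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

L. Breiman. Pasting small votes for classification in large databases and on-line. *Machine Learning*, 36, 1999.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

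T. Evgeniou, M. Pontil, and A. Elisseeff. Leave one out error, stability, and generalization of voting combinations of classifiers. *Machine Learning*, 55, 2004.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

J. Kilian. Founding cryptography on oblivious transfer. In *STOC*, 1988.

K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

H. Lian and Z. Fan. Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *Journal of Machine Learning Research*, 18, 2018.

S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18, 2017.

R. McDonald, K. Hall, and G. Mann. Distributed training strategies for the structured perceptron. In *NAACL*, 2010.

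O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24, 1995.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16, 2015.
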